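\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tf}{\widetilde f}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Least Favourable Models for General Robust Bayes Inference:
Exponential Convergence with Optimal Contamination Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal protection against data contamination is usually obtained by giving up Bayes' rule. We show that this is unnecessary. Given a model, with arbitrary dependence between observations, we construct a modified likelihood in which every parameter value receives, at each step, its least favourable contamination relative to one common reference density. Under prior mass and entropy conditions, the ordinary Bayes posterior of the modified model concentrates exponentially fast within total variation distance $\eps/(1-\eps)+o(1)$ of the truth, under any contamination of unknown proportion $\eps$. This constant is optimal, and on clean data the posterior merges with the usual one. A tempered version needs only prior mass, and satisfies an oracle inequality with the optimal factor $3$ for every dominated data-generating process. The construction extends Huber's least favourable pairs to any number of hypotheses, with all pairwise exponents optimal at once. It also gives bounds on the minimax risk under contamination, for every bounded convex loss, in which no constant factor is lost. Regression and autoregression are treated as illustrations.
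\end{abstract}

\section{Introduction}

A Bayes posterior is a conditional probability, it can be revised as each observation arrives, and it is efficient when the model is right. A few outliers can nevertheless carry it far from the truth. One remedy keeps Bayes' rule and adds a distribution for the outliers to the model \cite{BT}. That distribution has to be guessed, and the usual guarantees concern outliers which tend to infinity; see, for example, \cite{HIS}. The other remedy replaces the log-likelihood by a robust loss and works with a pseudo-posterior \cite{BHW,GB}.

Ghosh, Majumder and Basu \cite{GMB} sought the advantages of both. They asked for a robust posterior which is defined for dependent and non-homogeneous data, is updated without smoothing, is a conditional probability under a modified model, and is exponentially consistent in the sense of Barron \cite{Barron}. Their proposal is the $R^{(\alpha)}$-posterior, built from the density power divergence; see also \cite{LS} for time series. Its robustness is illustrated numerically in \cite{GMB}, but the theorems there do not bound the effect of contamination. There is also a structural obstacle. A smooth loss summed over the observations leads to a locally linear estimator, and He and Simpson \cite{HeS} showed that such estimators cannot have minimax bias in high dimensions.

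The strongest general guarantees known to us belong to posteriors assembled from tests between pairs of parameter values. The $\rho$-posterior of Baraud and Birg\'e \cite{BB}, developed further in \cite{KA}, is robust in Hellinger distance, which gives an error bound of order $\sqrt\eps$ under $\eps$-contamination. Baraud \cite{Baraud} obtains the order $\eps$ in total variation, with large constants. These results are for independent observations, and the distributions are not posteriors of a sampling model under the given prior. It thus remained to be decided whether Bayes' rule itself can be optimally robust in the generality envisaged in \cite{GMB}.

\subsection{Background: least favourable pairs}

Write $d(f,g)=\frac12\int|f-g|$ for the total variation distance. The gross-error neighbourhood of a density $f$ is
$$
\cN_\eps(f)=\{g: g \mbox{ is a density and } g\ge(1-\eps)f\}.
$$
Two neighbourhoods $\cN_\eps(f_0)$ and $\cN_\eps(f_1)$ meet exactly when $d(f_0,f_1)\le\eps/(1-\eps)$. No procedure can then tell $f_0$ from $f_1$. If they are disjoint and $\eps>0$, there are $c,c'\in(0,1)$ for which
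\begin{equation}\label{huber}
q_0=(1-\eps)\max(f_0,cf_1),\qquad q_1=(1-\eps)\max(f_1,c'f_0)
\end{equation}
are densities. Huber \cite{Huber} proved that the ratio $T=q_1/q_0\in[c',1/c]$ is stochastically largest over $\cN_\eps(f_0)$ at $q_0$, and stochastically smallest over $\cN_\eps(f_1)$ at $q_1$; see also \cite{HS}. So, for two hypotheses, robust inference is ordinary Bayes inference in the model $\{q_0,q_1\}$. However, $q_0$ depends on the rival $f_1$. With three or more hypotheses the pairs (\ref{huber}) do not, in general, fit together into a likelihood.

\subsection{The Contribution of This Paper}

We let all parameter values face the same rival, a reference density which is recomputed after each observation as a barycentre of their neighbourhoods. The results are as follows.

\begin{itemize}
\item An ordinary Bayes posterior, with the original prior, attains the optimal bias $\eps/(1-\eps)$ without knowledge of $\eps$. The model may be dependent, and the contamination may depend on the past. On clean data this posterior merges with the usual one, and so inherits its efficiency (Theorem \ref{T:bayes}).

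\item A tempered version satisfies an oracle inequality with factor $3$ for every model, every prior and every dominated data process. No tests, sieves or Kullback--Leibler support are needed (Theorem \ref{T:oracle}).

\item For countably many hypotheses, a single gross-error model attains the exponents of all the pairs (\ref{huber}) simultaneously. No posterior with valid error probabilities can improve on them (Theorem \ref{T:huber}).

\item For every bounded convex loss, the minimax risk under contamination lies between its population value and the same value for neighbourhoods enlarged by the usual entropy rate (Theorem \ref{T:minimax}). General bounds based on the modulus of continuity \cite{DL,CGR} determine this risk only up to a constant factor.
\end{itemize}

Several ingredients come from elsewhere. Choosing a forecast so that a given betting strategy cannot gain is the method of defensive forecasting \cite{VTS}. Projecting an alternative onto a convex null hypothesis is the standard source of test martingales \cite{GHK}, and adaptive robust tests of a single null are studied in \cite{SR}. Square-root likelihoods and the summability of square roots of prior masses are used in \cite{WH,Walker}. Theorem \ref{T:minimax} is close in spirit to the improper density estimators of \cite{BKM,BBEKM}, which concern total variation loss. To our knowledge, the construction of one likelihood out of all the projections, and the resulting theorems, are new. All proofs are in the Supplementary Material.

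\section{A general form of the least favourable model}

Let $\chi$ and $\Theta$ be standard Borel spaces. Densities on $\chi$ are taken with respect to a probability measure $\lambda$; any $\sigma$-finite dominating measure can be replaced by one. The model gives jointly measurable conditional densities $f_{\theta,i}=f_{\theta,i}(\cdot\,|x_1,\dots,x_{i-1})$, with likelihood $f^n(x|\theta)=\prod_{i\le n}f_{\theta,i}(x_i)$. The prior $\pi$ is a probability measure on $\Theta$.

The observations $X_1,X_2,\dots$ are adapted to a filtration $(\mathcal F_i)$, which may contain unobserved variables. We assume that $X_i$ has a conditional density $g_i$ given $\mathcal F_{i-1}$. Nothing else is assumed about the data unless it is stated.

\begin{definition}
A \emph{hypothesis} $\xi$ consists of an exponent $\eta\in(0,\frac12]$, a level $w\in[0,1)$ and, at each time, a density $f$ called the centre and a number $\tau\in(0,\infty]$ called the price. The centre and the price may depend on the past observations. The \emph{deficit} and the \emph{penalty} of a density $g$ are
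$$
\Delta(g)=\int\big((1-w)f-g\big)_+\,d\lambda,\qquad \kappa(g)=\tau\Delta(g),
$$
where $\infty\cdot0=0$. The exponent is $\frac12$ unless we say otherwise.
\end{definition}

Thus $\Delta(g)=0$ if and only if $g\in\cN_w(f)$, and $\Delta(g)=d(f,g)$ when $w=0$. Given a reference density $m$, the hypothesis moves from its centre towards $m$ by maximizing over densities $g$ the criterion
$$
J(g,m)=-e^{1-\rho(g,m)}-\kappa(g),\qquad \rho(g,m)=\int g^\eta m^{1-\eta}\,d\lambda .
$$
The solution clips the likelihood ratio, as in (\ref{huber}).

\begin{lemma}\label{L:clip}
Let $m>0$. Then $J(\cdot,m)$ has a unique maximizer $\tf=rm$, where
$$
r=\min\big\{c_2,\max\{c_1,(1-w)f/m\}\big\}
$$
for some constants $0\le c_1\le1\le c_2\le\infty$. Moreover:
\begin{itemize}
\item[(a)] If $\tau=\infty$, we may take $c_2=\infty$, the density $\tf$ does not depend on $\eta$, and $\int (g/r)\,d\lambda\le1$ for all $g\in\cN_w(f)$.
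\item[(b)] If $\eta=\frac12$ and $\kappa(g)<\infty$, then
$e^{1-\rho(\tf,m)}\int g\,r^{-1/2}d\lambda\le1+2\kappa(g)-2\kappa(\tf)$.
\end{itemize}
\end{lemma}

Now let $\Xi$ be a measurable family of hypotheses, and write $\rho_\xi=\rho(\tf_\xi,m)$. The next lemma supplies the common rival.

\begin{lemma}\label{L:bary}
For every finite measure $\nu$ on $\Xi$ and every $\gamma\in(0,1)$, there is a density $m\ge\gamma$ such that
\begin{equation}\label{bary}
\int_\Xi e^{1-\rho_\xi}\,r_\xi(x)^{\eta_\xi}\,\nu(d\xi)\le\frac{\nu(\Xi)}{1-\gamma}
\qquad\mbox{for $\lambda$-almost all }x.
\end{equation}
\end{lemma}

\begin{definition}\label{D:lfm}
Let $\Lambda$ be a measure on $\Xi$ of mass at most one, and put $\nu_0=\Lambda$. At time $i$, choose $m_i$ satisfying (\ref{bary}) with $\nu=\nu_{i-1}$ and $\gamma=(i+1)^{-2}$. Let $\tf_{\xi,i}=r_{\xi,i}m_i$ be given by Lemma \ref{L:clip}. After observing $x_i$, put
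$$
\nu_i(d\xi)=e^{1-\rho_{\xi,i}}\,r_{\xi,i}(x_i)^{\eta_\xi}\,\nu_{i-1}(d\xi).
$$
The conditional densities $\tf_{\xi,i}$ form the \emph{least favourable model} with weights $\Lambda$.
\end{definition}

The choice of $m_i$ can be made measurably; see Section \ref{S:bary}.

\medskip\noindent
\textbf{Example 2.1 [Gross errors of known proportion]:}
Take one hypothesis for each $\theta$, with centre $f_{\theta,i}$, level $\eps$ and infinite price. Then
\begin{equation}\label{gross}
\tf_{\theta,i}=\max\{(1-\eps)f_{\theta,i},\,c_{\theta,i}\,m_i\},
\end{equation}
where $c_{\theta,i}$ makes the integral one. This is an $\eps$-contamination of $f_{\theta,i}$, and at $\eps=0$ it is the original model. \hfill$\square$

\medskip\noindent
\textbf{Example 2.2 [Departures of unknown form]:}
Take centre $f_{\theta,i}$, level $0$ and a fixed finite price $\tau$. Each $\theta$ may now move any amount of mass, and pays $\tau$ per unit moved. Again $\tau=\infty$ would return the original model. \hfill$\square$

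\begin{remark}
Each $\tf_{\xi,i}$ is a probability density determined by $x_1,\dots,x_{i-1}$. Hence $\prod_{i\le n}\tf_{\xi,i}(x_i)$ is a proper joint density. In contrast with the representation in \cite[Remark 2.1]{GMB}, no normalizing factor has to be moved into the prior.
\end{remark}

\section{Exponential Convergence Results under the General Set-up}

\subsection{Properties of the Least Favourable Likelihood}

For a hypothesis $\xi$, put
$$
L_n=\prod_{i\le n}r_{\xi,i}(X_i),\quad
H_n=\sum_{i\le n}(1-\rho_{\xi,i}),\quad
K_n=\sum_{i\le n}\kappa_{\xi,i}(\tf_{\xi,i}),\quad
K_n^*=\sum_{i\le n}\kappa_{\xi,i}(g_i).
$$
Here $L_n(\xi)$ is the modified likelihood divided by $\prod_i m_i(X_i)$, a factor common to all hypotheses. When $\eta=\frac12$, $H_n$ is a sum of squared Hellinger distances. The quantity $K_n^*$ measures how far the data process violates the hypothesis.

\begin{theorem}\label{T:basic}
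\begin{itemize}
\item[(a)] Almost surely, $\int L_n(\xi)^{\eta_\xi}e^{H_n(\xi)}\Lambda(d\xi)\le2$ for all $n$.
\item[(b)] If $\eta_\xi=\frac12$, then
$$
M_n(\xi)=L_n^{-1/2}\exp(H_n+2K_n-2K_n^*),
$$
taken to be zero when $K_n^*=\infty$, is a nonnegative supermartingale with $M_0=1$. If the price is always infinite and $K_n^*=0$ for all $n$, then $1/L_n$ is also a supermartingale.
\item[(c)] If $\eta_\xi=\frac12$ and $\Lambda\{\xi\}>0$, then on the event $\{M_n(\xi)\le1/\delta\}$,
$$
H_n+K_n\le K_n^*+\tfrac12\log\frac{2}{\delta\,\Lambda\{\xi\}}.
$$
\end{itemize}
\end{theorem}

Part (a) holds whatever the outliers are: a hypothesis which stays far from the reference densities must have small likelihood. Part (b) prevents the likelihood of a true hypothesis from becoming small. The reference densities must therefore approach every true hypothesis, which is part (c).

\subsection{Consistency under Prior Mass Alone}

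Use the hypotheses of Example 2.2 with $\Lambda=\pi$, and define the tempered posterior
\begin{equation}\label{temp}
\pi_n^{(\tau)}(d\theta)\propto
\prod_{i\le n}\Big\{\tf_{\theta,i}(X_i)^{1/2}\,e^{-\tau d(\tf_{\theta,i},f_{\theta,i})}\Big\}\,\pi(d\theta).
\end{equation}
Let $e_n(\theta)=n^{-1}\sum_{i\le n}d(g_i,f_{\theta,i})$ be the average error of $\theta$ along the observed path.

\begin{theorem}\label{T:oracle}
For every model, prior and data process, and all $\tau,\delta>0$, the following holds with probability at least $1-\delta$. Simultaneously for all $n\ge1$ and $\eps,t\ge0$,
$$
\pi_n^{(\tau)}\big\{\theta:e_n(\theta)>3\eps+\tau+t\big\}
\le\frac{2e^{-n\tau t}}{\delta\;\pi\{\theta:e_n(\theta)\le\eps\}^2}.
$$
\end{theorem}

In particular, if the prior mass on the right is at least $e^{-n\tau^2}$, the posterior concentrates at radius $3\eps+O(\tau)$. The factor $3$ cannot be lowered by any procedure which returns an element of the model, even for independent and identically distributed (IID) data \cite{BKM}.

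\subsection{Consistency of the Ordinary Bayes Posterior}

Without tempering, prior mass alone does not give consistency even for clean data \cite{Barron}. We use a condition of the type in \cite{Walker}.

\medskip\noindent
\textbf{Assumption (A):} For each integer $s\ge1$, there is a countable measurable partition $\cA_s$ of $\Theta$ such that $Z_s=\sum_{A\in\cA_s}\sqrt{\pi(A)}<\infty$, and $d(f_{\theta,i},f_{\theta',i})\le2^{-s}$ for all $i$ and all pasts whenever $\theta,\theta'$ lie in the same cell.

\medskip
Let $A_s(\theta)$ be the cell containing $\theta$, and fix a point $\theta_A$ in each cell. We apply Definition \ref{D:lfm} to the following two kinds of hypotheses together.
\begin{itemize}
\item \emph{Robust hypotheses} $(s,A,w,b)$, where $A\in\cA_s$, $w\in\{j2^{-s}:0\le j<2^s\}$ and $b\in\{1,2,\dots\}$. The centre is $f_{\theta_A,i}$ and the level is $w$. The price is $2^{-s}$ while the spent deficit $\sum_{j<i}\Delta(\tf_{\xi,j})$ is at most $b-1$, and infinite afterwards. The weight is $8^{-s}b^{-2}\sqrt{\pi(A)}/Z_s$.
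\item \emph{Auxiliary hypotheses} $(s,A)$, with level $0$ and infinite price. The centre is the usual predictive density under the prior $\pi(\cdot|A)$, or $f_{\theta_A,i}$ if this is undefined. The weight is $8^{-s}\sqrt{\pi(A)}/Z_s$.
\end{itemize}
The weights sum to less than one. For tuning constants $\alpha,\sigma\in(0,1]$, put
$$
p(s,w,b)=n\sigma^2w^2+n4^{-s}+b^2/n,\qquad
\beta_{s,w,b}=\alpha\,64^{-s}b^{-4}Z_s^{-2}e^{-p(s,w,b)},
$$
so that $\beta=\sum\beta_{s,w,b}\le\alpha/2$. The modified model is
\begin{equation}\label{model}
\tf^{\,n}(x|\theta)=(1-\beta)f^n(x|\theta)+\sum_{s,w,b}\beta_{s,w,b}\prod_{i\le n}\tf_{(s,A_s(\theta),w,b),i}(x_i).
\end{equation}
It is a probability density in $x$, within distance $\alpha/2$ of $f^n(\cdot|\theta)$. Let $\widetilde\pi_n$ be its Bayes posterior under the prior $\pi$. Let $\pi_n$ and $f_\pi^n$ be the posterior and the marginal density of the original model. Put $d_n(\theta,\theta')=n^{-1}\sum_{i\le n}d(f_{\theta,i},f_{\theta',i})$.

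\begin{theorem}\label{T:bayes}
Suppose that Assumption (A) holds, and let $\theta_0\in\Theta$.
\begin{itemize}
\item[(a)] Let $0\le\eps\le\frac12$, and let $\tau=2^{-s}$ satisfy
\begin{equation}\label{mass}
n\tau^2\ge s+\log\frac{Z_s}{\alpha\,\pi(A_s(\theta_0))}.
\end{equation}
Outside an event of probability at most $e^{-n\tau^2}$, the condition
\begin{equation}\label{contam}
\frac1n\sum_{i\le n}\int\big((1-\eps)f_{\theta_0,i}-g_i\big)_+\,d\lambda\le\tau
\end{equation}
implies, with an absolute constant $C$,
$$
\widetilde\pi_n\Big\{\theta:d_n(\theta,\theta_0)>\frac{\eps}{1-\eps}+C\Big(\sigma\eps+\frac\tau\sigma\Big)\Big\}\le e^{-n\tau^2}.
$$
\item[(b)] If the data follow the model at $\theta_0$, then for every $t$,
$$
E\,d(\widetilde\pi_n,\pi_n)\le\alpha e^t+P\big\{f_\pi^n(X)<e^{-t}f^n(X|\theta_0)\big\}.
$$
\end{itemize}
\end{theorem}

The left side of (\ref{contam}) is zero under every $\eps$-contamination, including those chosen in the light of the past. The condition also allows any further departure of average size $\tau$. Neither $\eps$ nor $\tau$ enters the definition of $\widetilde\pi_n$.

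With $\sigma=1$ the radius is $O(\eps+\tau)$. Consider an IID model covered by $N(v)$ balls of radius $v$, and a prior giving each cell of $\cA_s$ mass at least $2^{-s}/|\cA_s|$. Then (\ref{mass}) holds once $n\tau^2$ exceeds a constant multiple of $\log N(\tau/2)+\log(1/\tau)$, so Bayes' rule attains the entropy rate obtained from pairwise tests in \cite{CGR}. If instead $\sigma\to0$ and $\tau/\sigma\to0$, the radius tends to $\eps/(1-\eps)$. This is optimal, as the model consisting of two densities at that distance shows.

In a regular model with $k$ parameters and a positive continuous prior density, $f^n_\pi(X)\ge n^{-k}f^n(X|\theta_0)$ with probability tending to one. With $\alpha=n^{-k-1}$, part (b) therefore transfers the Bernstein--von Mises theorem from $\pi_n$ to $\widetilde\pi_n$. The cost in (\ref{mass}) is $(k+1)\log n$, which is of the same order as the prior mass term.

\section{Application (I): Independent Stationary Models}

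In this section $f_{\theta,i}=f_\theta$, and the proportion $\eps\in(0,1)$ is given.

\subsection{The Case of Discrete Priors: Optimal Exponents}

Let $\Theta$ be countable, with $\pi(\theta)>0$ and $Z=\sum_\theta\sqrt{\pi(\theta)}<\infty$. Use the hypotheses of Example 2.1, once for each exponent $\eta=2^{-j}$, $j\ge1$, with weight $2^{-j}\sqrt{\pi(\theta)}/Z$. By Lemma \ref{L:clip}(a), this gives a single gross-error model (\ref{gross}). Let $\widetilde\pi_n$ now denote its Bayes posterior, and put
$$
I_\eps(\theta_0,\theta)=\inf\big\{KL(g,g'):g\in\cN_\eps(f_{\theta_0}),\ g'\in\cN_\eps(f_\theta)\big\},
$$
where $KL(g,g')=\int g\log(g/g')\,d\lambda$.

\begin{theorem}\label{T:huber}
Suppose that $g_i\in\cN_\eps(f_{\theta_0})$ for all $i$. Then:
\begin{itemize}
\item[(a)] $P\{\widetilde\pi_n(\theta_0)\le\delta\mbox{ for some }n\}\le16Z^2\delta/\pi(\theta_0)$ for all $\delta>0$.
\item[(b)] Almost surely, $\limsup_n n^{-1}\log\widetilde\pi_n(\theta)\le-I_\eps(\theta_0,\theta)$ for every $\theta$.
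\end{itemize}
Conversely, let $\widehat\pi_n$ be any data-dependent distributions such that, for some constant $C$, $P\{\widehat\pi_n(\theta)\le\delta\}\le C\delta$ for all $n,\delta$ and all IID laws from $\cN_\eps(f_\theta)$. Then there is an IID law from $\cN_\eps(f_{\theta_0})$ under which
$P\{n^{-1}\log\widehat\pi_n(\theta)\le-I_\eps(\theta_0,\theta)-t\}\to0$ for every $t>0$.
\end{theorem}

Thus every rival that can be distinguished from the truth is discarded exponentially fast. The guaranteed exponent is the one that Huber's pair would give if there were no other rival.

\subsection{The Minimax Risk}

Let the actions $a$ form a compact convex subset of a Euclidean space. Let the loss $\ell(\theta,a)\in[0,1]$ be convex and continuous in $a$. For IID observations, the minimax risk is
$$
R_n=\inf_{\widehat a}\ \sup_\theta\ \sup_{g\in\cN_\eps(f_\theta)}E_g\,\ell(\theta,\widehat a).
$$
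For $u\ge0$, define
$$
\Theta(g,u)=\Big\{\theta:\int\big((1-\eps)f_\theta-g\big)_+d\lambda\le u\Big\},\qquad
B(u)=\sup_g\ \inf_a\ \sup_{\theta\in\Theta(g,u)}\ell(\theta,a),
$$
with $\sup\emptyset=0$. Then $B(0)$ is the minimax bias of a statistician who is told the contaminated density exactly.

\begin{theorem}\label{T:minimax}
Suppose that the model is covered by $N$ total variation balls of radius $v$ with centres in the model. Then, for all $n$ and all $\delta\in(0,1)$,
$$
B(0)\ \le\ R_n\ \le\ B\Big(2v+\sqrt{n^{-1}\log(2N/\delta)}\Big)+\delta .
$$
If $\Theta$ is compact under $d$ and $\ell$ is jointly continuous, then $B(u)\downarrow B(0)$ as $u\downarrow0$.
\end{theorem}

The contaminated density cannot in general be estimated uniformly in total variation. The proof shows that the average reference density $n^{-1}\sum_i m_i$ can be used in its place, at a cost which depends only on the entropy of the model.

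\section{Application (II): Regression and Markov Models}

Suppose that $f_{\theta,i}$ depends on at most the last $q$ observations. Fixed-design regression is the case $q=0$. Let $Y_1,\dots,Y_n$ follow the model at $\theta_0$. Before each $Y_i$ is generated, a contaminator who sees the past may decide to replace it by a draw from any density. At most $k$ values are replaced, and we observe the resulting sequence. Outliers thus enter the conditioning variables as well as the responses. We measure the error along the clean path:
$$
D_n(\theta)=\frac1n\sum_{i\le n}d\big(f_{\theta,i}(\cdot|Y_1,\dots,Y_{i-1}),\,f_{\theta_0,i}(\cdot|Y_1,\dots,Y_{i-1})\big).
$$

\begin{corollary}\label{C:markov}
Outside an event of probability at most $e^{-n\tau^2}$, the inequality $\pi\{D_n\le\tau\}\ge e^{-n\tau^2}$ implies
$$
\pi_n^{(\tau)}\big\{D_n>4(q+1)k/n+8\tau\big\}\le2e^{-n\tau^2}.
$$
\end{corollary}

For normal linear regression with unknown variance, and for logistic regression, a bounded design gives $D_n(\theta)\le C|\theta-\theta_0|$ near $\theta_0$. For a stationary Gaussian autoregression, the same bound holds with an extra factor $1+n^{-1}\sum|Y_i|$. Hence, if $\theta\in\mathbb R^p$ and the prior density is continuous and positive at $\theta_0$, the prior mass condition holds with probability tending to one for $\tau=\sqrt{p\log n/n}$. No compactness, prior tail condition or bound on the outliers is needed.

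\section{Practical Aspects}

For the posterior (\ref{temp}), each parameter value carries two running numbers, its weight under $\nu_i$ and its tempered likelihood. No past data are needed beyond those required by the model. Each step solves one concave maximization over densities, which is a finite convex program when $\chi$ and $\Xi$ are finite. If (\ref{bary}) is met at time $i$ only up to a factor $1+\zeta_i$, the constant $2$ in Theorem \ref{T:basic} becomes $2\prod_i(1+\zeta_i)$. We do not claim that this step is cheap in large continuous models.

There are three further limitations. The posterior depends on the order of the observations. The guarantees do not cover a contaminator who sees future observations. Finally, in parametric models our prior mass conditions give the rate $\sqrt{\log n/n}$, whereas the localized condition of \cite{Baraud} avoids the logarithm.

\section{Concluding Remark}

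Dependent data, sequential updating, a conditional probability interpretation and exponential consistency are together compatible with the optimal contamination bias. It suffices to let the modelled contamination respond to the data already seen. Fast approximations to the reference density, and a localized form of Theorem \ref{T:oracle}, are the natural next questions.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

Integrals with no indicated measure are with respect to $\lambda$. We often use $\rho e^{1-\rho}\le1$ for $\rho\in[0,1]$. We also use Ville's inequality: a nonnegative supermartingale starting from one ever reaches $1/\delta$ with probability at most $\delta$.

\section{Proofs of the Results of Section 2}

\subsection{Proof of Lemma \ref{L:clip}}

Put $a=(1-w)f$. For $0\le u<\Delta(m)$, choose $c_1<1<c_2$ with
$$
\int(a-c_2m)_+=u,\qquad\int(c_1m-a)_+=w+u,
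$$
taking $c_2=\infty$ if $u=0$ and $c_1=0$ if $w+u=0$. This is possible by continuity, since at $c_1=c_2=1$ the two integrals equal $\Delta(m)$ and $w+\Delta(m)$. Then $g_u=\min\{c_2m,\max\{c_1m,a\}\}$ is a density with deficit $u$. For $u\ge\Delta(m)$, put $g_u=m$. Let $r=g_u/m$.

Let $g$ be a density with $\Delta(g)\le u$. If $c_1\le t<c_2$, then $\{r>t\}=\{a>tm\}$, and
$$
\int_{r>t}g\ \ge\ \int_{r>t}a-u\ =\ \int_{r>t}g_u .
$$
For the other values of $t$, or when $r\equiv1$, the two outer integrals are trivially equal. So $r$ is stochastically smallest under $g_u$, and
\begin{equation}\label{dom}
\int g\,r^{-b}\le\int g_u\,r^{-b},\qquad 0<b\le1,
\end{equation}
with the convention $0\cdot\infty=0$. H\"older's inequality and (\ref{dom}) with $b=1-\eta$ give
$$
\rho(g,m)\le\Big(\int g\,r^{\eta-1}\Big)^{\eta}\Big(\int m\,r^{\eta}\Big)^{1-\eta}\le\rho(g_u,m).
$$
It is therefore enough to maximize $J$ along the path $g_u$, $0\le u\le\Delta(m)$. If $\tau=\infty$, the maximizer is $g_0$, and (\ref{dom}) with $b=1$ proves (a). If $\tau<\infty$, a maximizer exists because $d(g_u,g_{u'})=|u-u'|$ on this path, so that $J(g_u,m)$ is continuous in $u$. The maximizer is unique because $J(\cdot,m)$ is strictly concave where it is finite.

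For (b), move from $\tf$ to $(1-t)\tf+tg$. By convexity, the penalty increases by at most $t\{\kappa(g)-\kappa(\tf)\}$. By concavity and monotone convergence, the right derivative of $\rho$ at $t=0$ is $\frac12(\int g\,r^{-1/2}-\rho)$, where $\rho=\rho(\tf,m)$. Optimality of $\tf$ gives
$$
\tfrac12e^{1-\rho}\Big(\int g\,r^{-1/2}-\rho\Big)\le\kappa(g)-\kappa(\tf),
$$
which implies (b). \hfill$\square$

\subsection{Proof of Lemma \ref{L:bary}}\label{S:bary}

The function $J_\xi$ is jointly concave. Hence $\Psi_\xi(m)=\max_gJ_\xi(g,m)$ is concave in $m$. It takes values in $[-e,-1]$, since the centre has zero penalty. We maximize
$$
\Psi(m)=\int_\Xi\frac{\Psi_\xi(m)}{1-\eta_\xi}\,\nu(d\xi)
$$
over densities $m\ge\gamma$.

\emph{Step 1: a maximizer exists.} By Koml\'os' theorem \cite{Komlos}, every bounded sequence in $L_1(\lambda)$ has a subsequence whose Ces\`aro means converge almost everywhere. By concavity, there is thus a maximizing sequence $m_k$ converging almost everywhere to some $m_\infty\ge\gamma$. Put $z=1-\int m_\infty\ge0$ and $m=m_\infty+z$.

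Let $E_k=\{m_k>m_\infty+1\}$. Then $\lambda(E_k)\to0$. By dominated convergence $m_k1_{E_k^c}\to m_\infty$ in $L_1$, and so $\int_{E_k}m_k\to z$. Fix $\xi$, put $a=(1-w)f$, and let $g_k$ maximize $J_\xi(\cdot,m_k)$. Define
$$
y_k=\int_{E_k}(g_k-a)_+,\qquad g_k'=g_k-(g_k-a)_+1_{E_k}+y_k .
$$
Then $g_k'$ is a density, $\Delta(g_k')\le\Delta(g_k)$, and $\int_{E_k}g_k\le y_k+o(1)$. Apply H\"older's inequality on $E_k^c$ and on $E_k$, and then the superadditivity of $(x,y)\mapsto x^\eta y^{1-\eta}$. This gives
$$
\rho(g_k,m_k)\le\int_{E_k^c}g_k^\eta m_\infty^{1-\eta}+y_k^\eta z^{1-\eta}+o(1)\le\rho(g_k',m)+o(1).
$$
Hence $\limsup_k\Psi_\xi(m_k)\le\Psi_\xi(m)$ for every $\xi$. By Fatou's lemma, $m$ maximizes $\Psi$.

\emph{Step 2: the first-order condition.} Write $m=\gamma+(1-\gamma)m'$, with $m'$ a density. For a bounded density $h$, put $m^t=m+t(1-\gamma)(h-m')$, $0\le t\le1$. Since $\Psi_\xi(m^t)\ge J_\xi(\tf_\xi,m^t)$, with equality at $t=0$,
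$$
\int_\Xi\frac{J_\xi(\tf_\xi,m^t)-J_\xi(\tf_\xi,m)}{t(1-\eta_\xi)}\,\nu(d\xi)\le0 .
$$
By concavity the integrand increases as $t\downarrow0$, and it is bounded below by $-2e$. Its limit is $(1-\gamma)e^{1-\rho_\xi}\int(h-m')r_\xi^{\eta_\xi}$. Let $F(x)$ denote the left side of (\ref{bary}). Monotone convergence gives
$$
(1-\gamma)\int hF\le(1-\gamma)\int m'F\le\int mF=\int_\Xi\rho_\xi e^{1-\rho_\xi}\,\nu(d\xi)\le\nu(\Xi).
$$
Since $h$ is arbitrary, (\ref{bary}) follows. \hfill$\square$

\medskip\noindent
\emph{Measurability in Definition \ref{D:lfm}.} The construction in Lemma \ref{L:clip} uses monotone scalar equations and a scalar maximization with a unique solution. So $\tf_\xi$ is a Borel function of $\xi$, the past and $m\in L_1(\lambda)$. The pairs (past, $m$) satisfying the conclusion of Lemma \ref{L:bary} thus form a Borel set, whose sections are nonempty whenever $\nu_{i-1}$ is finite. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, such a set has a universally measurable selection. This agrees with a Borel selection outside a $\lambda^{i-1}$-null set of pasts, on which we put $m_i=1$. By induction, $\nu_i$ is finite outside a $\lambda^i$-null set.

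\section{Proofs of the Results of Section 3}

We first record two inequalities for hypotheses $\xi,\xi'$ of exponent $\frac12$, at the same time point. The standard bound $d(\tf,m)^2\le2(1-\rho)$ gives
\begin{equation}\label{geo1}
d(\tf,\tf')^2\le4\{(1-\rho)+(1-\rho')\}.
\end{equation}
Also $\int\max(f,f')=1+d(f,f')$, and $(1-w)f\le\tf+((1-w)f-\tf)_+$. Therefore
\begin{equation}\label{geo2}
\{1-\max(w,w')\}\{1+d(f,f')\}\le1+d(\tf,\tf')+\Delta(\tf)+\Delta'(\tf').
\end{equation}

\subsection{Proof of Theorem \ref{T:basic}}

The integral in (a) equals $\nu_n(\Xi)$. By (\ref{bary}), for $\lambda^n$-almost all data it is at most $\prod_{i\ge1}\{1-(i+1)^{-2}\}^{-1}=2$. The law of the data is absolutely continuous with respect to $\lambda^n$, which proves (a).

For (b), put $y=2\kappa_{\xi,i}(g_i)-2\kappa_{\xi,i}(\tf_{\xi,i})$. If $y<\infty$, Lemma \ref{L:clip}(b) gives $E(M_i|\mathcal F_{i-1})\le M_{i-1}(1+y)e^{-y}\le M_{i-1}$. If $y=\infty$, then $M_i=0$. The assertion about $1/L_n$ follows from Lemma \ref{L:clip}(a).

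For (c), we may assume $K_n^*<\infty$. Multiply the inequality $M_n\le1/\delta$ by $L_n^{1/2}e^{H_n}\le2/\Lambda\{\xi\}$, which follows from (a). \hfill$\square$

\subsection{Proof of Theorem \ref{T:oracle}}

Put $W=L_n^{1/2}e^{-K_n}$, $S=H_n+K_n$ and $V=\int W\,d\pi$, so that $d\pi_n^{(\tau)}=W\,d\pi/V$. Here $K_n^*=n\tau e_n$. Apply Theorem \ref{T:basic}(a), and Ville's inequality to the supermartingale $\int M_n\,d\pi$. With probability at least $1-\delta$, for all $n$,
$$
\int We^{S}\,d\pi\le2,\qquad\int W^{-1}e^{S-2n\tau e_n}\,d\pi\le1/\delta .
$$
We work on this event, where $0<V<\infty$. Let $U=\{e_n\le\eps\}$, which we may assume to have positive prior mass, and put $S_*=\inf_US$. By the Cauchy--Schwarz inequality,
$$
\pi(U)^2e^{S_*-2n\tau\eps}\le\Big(\int e^{(S-2n\tau e_n)/2}\,d\pi\Big)^2\le V/\delta .
$$
Consequently,
\begin{equation}\label{mom}
\int e^{S+S_*}\,d\pi_n^{(\tau)}\le\frac{2e^{S_*}}{V}\le\frac{2e^{2n\tau\eps}}{\delta\,\pi(U)^2}.
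\end{equation}
Let $\theta'\in U$. Use (\ref{geo1}), the inequality $x^2/4\ge\tau x-\tau^2$, and the triangle inequality. They give
$$
S(\theta)+S(\theta')\ge\tau\sum_{i\le n}d(f_{\theta,i},f_{\theta',i})-n\tau^2\ge n\tau\{e_n(\theta)-\eps-\tau\}.
$$
Take the infimum over $\theta'\in U$, and apply Markov's inequality to (\ref{mom}). \hfill$\square$

\subsection{Proof of Theorem \ref{T:bayes}}

(a) Put $k=n\tau^2$ and $A_0=A_s(\theta_0)$. Below, $C$ denotes absolute constants. Since $Z_s\ge1$, condition (\ref{mass}) gives
$$
1\le s\le k,\qquad 1/\alpha\le e^k,\qquad Z_s/\sqrt{\pi(A_0)}\le e^k.
$$
Let $w_0=\tau\lceil\eps/\tau\rceil$ and $b_0=\lceil12n\tau\rceil\le13n\tau=13k2^s$, and put $\xi_0=(s,A_0,w_0,b_0)$. Then
\begin{equation}\label{wt}
2e^k/\Lambda\{\xi_0\}\le338\,k^2(32e^2)^k\le e^{13k}.
\end{equation}
We work on the event $\{\sup_iM_i(\xi_0)\le e^k\}$, whose complement has probability at most $e^{-k}$, and assume (\ref{contam}).

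\emph{Step 1: $\xi_0$ keeps the price $\tau$ up to time $n$.} Let $U_i$ be its spent deficit after time $i$. Its centre is within $\tau$ of $f_{\theta_0,i}$, and $w_0\ge\eps$. So, by (\ref{contam}), the deficits of $g_1,\dots,g_n$ relative to $\xi_0$ sum to at most $2n\tau$. Suppose that the price has been $\tau$ at times $1,\dots,i$, where $i\le n$. Then $K_i^*\le2k$ and $K_i=\tau U_i$. Theorem \ref{T:basic}(c) and (\ref{wt}) give $U_i\le9n\tau\le b_0-1$. The price at time $i+1$ is therefore $\tau$ again, and the claim follows by induction.

\emph{Step 2: the denominator.} Write $H^0=H_n(\xi_0)$. By Step 1, $K_n^*(\xi_0)\le2k$, and hence $L_n(\xi_0)\ge e^{2H^0-10k}$. Divide all likelihoods by $\prod_im_i(X_i)$. The contribution of a robust hypothesis $\xi=(s',A,w,b)$ to the marginal of (\ref{model}) is then
$$
\beta_{s',w,b}\,\pi(A)\,L_n(\xi)=\alpha\,\Lambda\{\xi\}^2e^{-p(\xi)}L_n(\xi),
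$$
where $p(\xi)=p(s',w,b)$. Keeping only $\xi_0$, we find that the marginal is at least
\begin{equation}\label{den}
\exp(2H^0-n\sigma^2w_0^2-Ck).
\end{equation}

\emph{Step 3: the numerator.} Regard the component of the mixture (\ref{model}) as a latent variable, and attach a hypothesis $\xi$ to it and $\theta$. For the component $(s',w,b)$, let $\xi=(s',A_{s'}(\theta),w,b)$. For the unmodified component, let $\xi$ be the auxiliary hypothesis $(s,A_s(\theta))$, and set $p(\xi)=0$. The product of the centres of $(s,A)$ is the marginal density under $\pi(\cdot|A)$. So its contribution to the marginal is
$$
(1-\beta)\pi(A)L_n(\xi)\le64^sZ_s^2\,\Lambda\{\xi\}^2L_n(\xi)\le e^{Ck}\Lambda\{\xi\}^2L_n(\xi).
$$
Squaring the inequality of Theorem \ref{T:basic}(a) gives $\sum_\xi\Lambda\{\xi\}^2L_n(\xi)e^{2H_n(\xi)}\le4$. Together with (\ref{den}), this bounds the posterior expectation of $\exp\{2H_n(\xi)+2H^0+p(\xi)\}$ by $\exp(n\sigma^2w_0^2+Ck)$. By Markov's inequality, with posterior probability at least $1-e^{-k}$,
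\begin{equation}\label{good}
2H_n(\xi)+2H^0+p(\xi)\le nR^2,\qquad R=\sigma\eps+C\tau .
\end{equation}

\emph{Step 4: the distance.} Take $C\ge13$ in $R$, and suppose that (\ref{good}) holds. By the definition of $p$:
\begin{itemize}
\item the levels of $\xi$ and $\xi_0$ are at most $R/\sigma=\eps+C\tau/\sigma$;
\item their centres are within $R$ of $f_{\theta,i}$ and $f_{\theta_0,i}$, respectively;
\item their spent deficits are at most $nR$, since a robust hypothesis spends at most $b$ and an auxiliary one spends nothing.
\end{itemize}
Moreover, $n^{-1}\sum_id(\tf_{\xi,i},\tf_{\xi_0,i})\le\sqrt2R$ by (\ref{geo1}). Let $\bar d\le1$ be the average distance between the two centres. Averaging (\ref{geo2}) over $i$ gives
$$
(1-\eps)(1+\bar d)\le1+2C\tau/\sigma+(2+\sqrt2)R .
$$
Since $\eps\le\frac12$ and $d_n(\theta,\theta_0)\le\bar d+2R$, part (a) follows.

\medskip
(b) The marginal of (\ref{model}) is $(1-\beta)f_\pi^n+\beta h$ for a probability density $h$. The posterior $\widetilde\pi_n$ is a mixture in which $\pi_n$ has weight $(1-\beta)f^n_\pi/\{(1-\beta)f^n_\pi+\beta h\}$. As $\beta/(1-\beta)\le\alpha$, we get $d(\widetilde\pi_n,\pi_n)\le\min(1,\alpha h/f_\pi^n)$. On the event $\{f_\pi^n\ge e^{-t}f^n(\cdot|\theta_0)\}$ this is at most $\alpha e^th/f^n(\cdot|\theta_0)$, whose expectation is at most $\alpha e^t$. \hfill$\square$

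\section{Proofs of the Results of Sections 4 and 5}

\subsection{Proof of Theorem \ref{T:huber}}

(a) Theorem \ref{T:basic}(a), restricted to $\eta=\frac12$, gives $\sum_\theta\sqrt{\pi(\theta)L_n(\theta)}\le4Z$. Hence $\widetilde\pi_n(\theta_0)\ge\pi(\theta_0)L_n(\theta_0)/(16Z^2)$. Apply Ville's inequality to $1/L_n(\theta_0)$.

(b) If the neighbourhoods of $f_{\theta_0}$ and $f_\theta$ meet, there is nothing to prove. Otherwise let $q_0,q_1,T$ be as in (\ref{huber}), and put $\rho_\eta^*=\int q_1^\eta q_0^{1-\eta}$. For $g\in\cN_\eps(f_{\theta_0})$ and $g'\in\cN_\eps(f_\theta)$, H\"older's inequality and Huber's theorem give
\begin{equation}\label{pair}
\int g'^{\,\eta}g^{1-\eta}\le\Big(\int g'\,T^{\eta-1}\Big)^\eta\Big(\int g\,T^\eta\Big)^{1-\eta}\le\rho_\eta^*.
\end{equation}
By Theorem \ref{T:basic}(b) and (c), $H_n$ is almost surely bounded for the hypothesis $(\theta_0,\frac12)$. So $d(m_i,\tf_{\theta_0,i})\to0$, where $\tf_{\theta_0,i}\in\cN_\eps(f_{\theta_0})$. By (\ref{pair}),
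$$
\int\tf_{\theta,i}^{\,\eta}m_i^{1-\eta}\le\rho_\eta^*+\{2d(m_i,\tf_{\theta_0,i})\}^{1-\eta}=\rho_\eta^*+o(1).
$$
Theorem \ref{T:basic}(a), applied to the single hypothesis $(\theta,\eta)$, now gives
$$
\limsup_n n^{-1}\log L_n(\theta)\le-(1-\rho_\eta^*)/\eta .
$$
As $\eta=2^{-j}\to0$, the right side tends to $-KL(q_0,q_1)\le-I_\eps(\theta_0,\theta)$. Finally, $\widetilde\pi_n(\theta)\le L_n(\theta)/\{\pi(\theta_0)L_n(\theta_0)\}$, and $\inf_nL_n(\theta_0)>0$ almost surely.

For the converse, take $q_0=q_1$ in the intersection if the neighbourhoods meet. In both cases $KL(q_0,q_1)=I:=I_\eps(\theta_0,\theta)$. In the disjoint case this follows from (\ref{pair}) and $KL(g,g')\ge(1-\int g'^{\,\eta}g^{1-\eta})/\eta$, on letting $\eta\to0$. A change of measure gives
$$
P_{q_0}\big\{\widehat\pi_n(\theta)\le e^{-n(I+t)}\big\}
\le Ce^{-nt/2}+P_{q_0}\Big\{\sum_{i\le n}\log\frac{q_0}{q_1}(X_i)>n(I+t/2)\Big\}.
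$$
The right side tends to zero by the law of large numbers. \hfill$\square$

\subsection{Proof of Theorem \ref{T:minimax}}

Fix a density $g$. It is an admissible data density for every $\theta\in\Theta(g,0)$, and $E_g\ell(\theta,\widehat a)\ge\ell(\theta,E_g\widehat a)$ by convexity. This proves $R_n\ge B(0)$.

For the upper bound, take $N$ hypotheses of weight $1/N$. Their centres are those of the covering balls, their level is $\eps$, and their price is $\tau=\sqrt{n^{-1}\log(2N/\delta)}$. Let ball $j$ contain the true $f_{\theta_0}$. Then $K_n^*(j)\le n\tau v$. By Theorem \ref{T:basic}, with probability at least $1-\delta$,
$$
H_n(j)+K_n(j)\le n\tau v+n\tau^2/2 .
$$
Put $\bar m=n^{-1}\sum_im_i$. The deficit $\Delta_j$ is convex and $1$-Lipschitz for $d$. Also
$d(m_i,\tf_{j,i})\le\sqrt{2(1-\rho_{j,i})}\le(1-\rho_{j,i})/\tau+\tau/2$. On the same event, therefore,
$$
\Delta_j(\bar m)\le\frac{H_n(j)+K_n(j)}{n\tau}+\frac\tau2\le v+\tau .
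$$
Let $\widehat\Theta$ be the union of the balls $l$ with $\Delta_l(\bar m)\le v+\tau$. It contains $\theta_0$ with probability at least $1-\delta$, and it is always contained in $\Theta(\bar m,2v+\tau)$. Choose $\widehat a$ to minimize $\sup_{\theta\in\widehat\Theta}\ell(\theta,a)$. This choice is measurable, since $\widehat\Theta$ takes finitely many values. Its risk is at most $B(2v+\tau)+\delta$.

For the last assertion, let $u_k\downarrow0$, and choose $g_k$ so that the nonempty compact sets $\Theta(g_k,u_k)$ attain $B(u_k)$ up to $o(1)$. Along a subsequence they converge in the Hausdorff metric to a compact set $F$. By uniform continuity of $\ell$, $\lim_kB(u_k)=\inf_a\sup_F\ell$. For $\theta_1,\dots,\theta_l\in F$,
$$
(1-\eps)\int\max_{j\le l}f_{\theta_j}\le1+\sum_{j\le l}\int\big((1-\eps)f_{\theta_j}-g_k\big)_+\longrightarrow1 .
$$
Apply this along a dense sequence in $F$. By monotone convergence, some density $g$ dominates $(1-\eps)f_\theta$ for all $\theta\in F$. Thus $F\subset\Theta(g,0)$, and $\lim_kB(u_k)\le B(0)$. \hfill$\square$

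\subsection{Proof of Corollary \ref{C:markov}}

Let $\mathcal F_{i-1}$ contain the clean past, the observed past and the contaminator's decisions up to and including that for time $i$. If none of the times $i-q,\dots,i$ is contaminated, then $g_i=f_{\theta_0,i}$, and the model densities along the two paths agree. Hence $|e_n(\theta)-D_n(\theta)|\le(q+1)k/n$ for every $\theta$. Apply Theorem \ref{T:oracle} with $\eps=(q+1)k/n+\tau$, $t=4\tau$ and $\delta=e^{-n\tau^2}$. \hfill$\square$

\end{document}
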